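# Mediation analysis from ranks: identification through heteroskedasticity when measurement scales are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroskedasticity of a mediator across the arms of a randomized trial can identify natural direct and indirect effects despite unmeasured mediator-outcome confounding. Existing results of this kind require the analyst to know the scales on which the model holds. We show that the scales can be recovered from the data. Suppose that, after unknown increasing transformations of the outcome and of each mediator, the outcome is linear in the mediators and a binary exposure, and the exposure adds to the mediators an independent normal effect with nonsingular covariance. If the transformed mediators have all exponential moments, then the distributions of all nested potential outcomes are identified. No instrument or proxy is needed, and the outcome error may have any distribution and any dependence on the untreated mediators. Cox models with a confounding frailty are included. For a single mediator that affects the outcome and a constant direct effect, we obtain two further results under distributional regularity and tail conditions. An estimator based only on ranks is root-$n$ consistent, and normality can be dropped if one of the two scales is known.

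KEY WORDS: natural direct effect; natural indirect effect; rank statistic; transformation model; travelling wave; unmeasured confounding.

## 1 Introduction

Natural direct and indirect effects split the effect of an exposure $A$ on an outcome $Y$ into a part that passes through a mediator $M$ and a part that does not (Robins and Greenland, 1992; Pearl, 2001). Their usual identification requires that all common causes of $M$ and $Y$ be measured (Imai et al., 2010). Randomizing $A$ does nothing to secure this.

Fulcher et al. (2019) and Sun and Ye (2023) allowed an unmeasured confounder $U$. Given baseline covariates $X$, their model is

$$E(Y\mid M,A,X,U)=\theta_1M+\theta_2A+g(X,U),\qquad E(M\mid A,X,U)=\theta_3A+h(X,U).\tag{1.1}$$

If a binary randomized exposure changes the variance of the mediator, then within strata of $X$,

$$\theta_1=\frac{\operatorname{cov}(M,Y\mid A=1)-\operatorname{cov}(M,Y\mid A=0)}{\operatorname{var}(M\mid A=1)-\operatorname{var}(M\mid A=0)},\tag{1.2}$$

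and the direct and indirect effects are $\theta_2$ and $\theta_1\theta_3$. Sun and Ye attributed the change in variance to latent heterogeneity in the effect of $A$ on $M$, and developed multiply robust estimators.

### 1.1 Motivation and related work

Whether $M$ transmits an effect does not depend on how $M$ and $Y$ are scored, but (1.1) and (1.2) do. For example, let $\log Y=\theta_2A+V$ and $M=M_0+AW$. Take $(M_0,V)$ standard bivariate normal with correlation $\rho$, and $W\sim N(\theta_3,\sigma^2)$ independent of them. The mediator has no effect on the outcome. Yet (1.2), applied to $Y$, returns $\rho e^{1/2}(e^{\theta_2}-1)/\sigma^2$, so the reported indirect effect can have either sign and any size.

This matters in the settings that motivate the method. In the application of Sun and Ye, both mediator and outcome are questionnaire totals, which have no natural scale. For survival outcomes, which they name as an open direction, the Cox model is linear only after an unknown transformation of time.

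We show that heteroskedasticity identifies the scales along with the effects. The main result, Theorem 2.1, allows any number of mediators and an unknown increasing transformation of each of them and of the outcome. It assumes normal effect heterogeneity and light-tailed transformed mediators. Its proof has two steps. First, there is essentially at most one light-tailed scale on which two given distributions differ by independent normal noise. Second, an exponentially weighted Mann–Whitney statistic locates a reweighting of the trial under which the mean direct and indirect effects cancel. Under that reweighting, the outcome scale is identified with no condition on the outcome error.

Identification through heteroskedasticity goes back at least to Rigobon (2003), Klein and Vella (2010) and Lewbel (2012). It has been extended to invalid instruments (Tchetgen Tchetgen et al., 2021), several mediators (Wickramarachchi et al., 2023) and causal graphs (Zou et al., 2026). These papers use linear models or known link functions, and Kolesár and Plagborg-Møller (2025) show how sensitive the strategy is to linearity.

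Transformation models with endogenous regressors have been identified using instruments or control functions (Chiappori et al., 2015; Vanhems and Van Keilegom, 2019). D'Haultfœuille et al. (2024) relax the exclusion restriction in a nonseparable model. Their first stage is monotone in a single unobservable, which excludes the independent effect heterogeneity studied here. To our knowledge, no earlier result identifies natural effects through heteroskedasticity when both scales are unknown. Our model and (1.1) are not nested: we remove knowledge of the scales, and we impose independence where (1.1) restricts only means.

Several of our tools come from other fields. Equation (2.7) below describes a travelling wave of a monotone recursion of the type studied by Weinberger (1982). The zero-drift case of Lemma 2.1 is related to uniqueness of stationary fronts by displacement convexity (Carlen et al., 2009). The exponential weight in its proof is suggested by variational formulas for wave speeds (Lucia et al., 2004). Lemma 3.1 is a quantitative version of the classical comparison argument for bistable waves (Fife and McLeod, 1977; Lui, 1983; Chen, 1997). Pairwise rank comparisons in transformation models are familiar from Han (1987) and Cheng et al. (1995).

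Section 2 gives the model and the identification theorem. Section 3 treats estimation, Section 4 treats non-normal heterogeneity and censoring, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Notation and assumptions

Let $A\in\{0,1\}$, and let $M=(M^1,\dots,M^d)$ be a vector of mediators. Each $M^k$ takes values in an open interval, and $Y$ takes values in an open interval $I$. A *scale* is a continuous, strictly increasing map of such an interval onto $\mathbb R$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

Let $M_a$ and $Y_{am}$ be the potential mediators and outcomes, so that $M=M_A$ and $Y=Y_{AM_A}$. Our targets are the distribution functions

$$F_{aa'}(y)=P(Y_{aM_{a'}}\le y),\qquad a,a'\in\{0,1\}.$$

Contrasting $F_{10}$ with $F_{00}$ gives the natural direct effect, and contrasting $F_{11}$ with $F_{10}$ gives the natural indirect effect. The contrast may be of means, quantiles or survival probabilities. We work within a stratum of $X$, and every parameter may vary with the stratum. Population distributions follow by averaging over $X$.

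Let $T$ and $S_1,\dots,S_d$ be unknown scales, and put $S(m)=\{S_1(m^1),\dots,S_d(m^d)\}$. The model is

$$T(Y_{am})=\theta_1^{\top}S(m)+(\theta_2+\xi)a+V,\tag{2.1}$$

$$\{S(M_1),V\}\overset{d}{=}\{S(M_0)+W,V\}.\tag{2.2}$$

Here $W$ is independent of $(M_0,V)$, and $\xi$ is independent of $(M_0,M_1,V,W)$. The exposure is independent of $(M_0,M_1,V,\xi)$, with $0<P(A=1)<1$. Unmeasured confounding appears as dependence between $M_0$ and $V$, and this dependence is unrestricted. We further assume

$$W\sim N(\theta_3,\Sigma)\ \text{with }\Sigma\text{ positive definite},\qquad \xi\sim N(0,\omega^2)\ \text{with }\omega\ge0,\tag{2.3}$$

$$E\exp\{\lambda^{\top}S(M_0)\}<\infty\quad\text{for all }\lambda\in\mathbb R^d.\tag{2.4}$$

Positive definiteness of $\Sigma$ is the heteroskedasticity condition on the latent scales. The term $\xi$ allows a heterogeneous direct effect.

The conditions on $W$ hold if the exposure has an independent normal random coefficient, as in the simulation design of Sun and Ye. They also hold if $S(M_a)\mid U\sim N\{\theta_3a+h(U),\Sigma_a\}$, provided $\Sigma_1-\Sigma_0$ is positive definite and $V\perp M_a\mid U$.

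Model (2.1) contains the Cox model with hazard $h_0(t)\exp\{-\theta_1^{\top}S(m)-\theta_2a+g(U)\}$. In that case $T$ is the logarithm of the cumulative baseline hazard, assumed strictly increasing and unbounded, and the frailty $g(U)$ is arbitrary. Proportional odds and accelerated failure time models are also included.

Write $L_0=S(M_0)$, $Z_0=\theta_1^{\top}L_0+V$ and $D=\theta_1^{\top}W+\theta_2+\xi$. Then $(W,D)$ is independent of $(L_0,Z_0)$, and

$$\{S(M),T(Y)\}\mid A=a\ \overset{d}{=}\ (L_0+aW,\ Z_0+aD),\tag{2.5}$$

$$T(Y_{aM_{a'}})\overset{d}{=}Z_0+a'\theta_1^{\top}W+a(\theta_2+\xi).\tag{2.6}$$

Increasing affine changes of the scales preserve the model. We therefore take $\Sigma$ to have unit diagonal and, when $\theta_1\ne0$, take $\operatorname{var}(D)=1$. The scales are then defined up to additive constants.

### 2.1 Identification of mediation effects on unknown scales

Consider one mediator, with distribution functions $G_0$ and $G_1$ in the two arms. By (2.5), its scale $S$ and its mean shift, or *drift*, $\mu$ satisfy

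$$G_1(y)=\int\Phi\{S(y)-S(y')-\mu\}\,dG_0(y')\quad\text{for all }y.\tag{2.7}$$

**Lemma 2.1.** *Let $(S,\mu)$ and $(\tilde S,\tilde\mu)$ both solve (2.7). If $e^{-2\mu\tilde S}$ and $e^{-2\tilde\mu S}$ are $G_0$-integrable, then $\mu=\tilde\mu$ and $\tilde S-S$ is constant.*

Under (2.4), this identifies each mediator scale. It does not apply directly to the outcome, because $V$ is unrestricted and need not have exponential moments. However, the integrability condition is empty when both drifts are zero, and we can reweight the trial to make the drift zero.

Let $(M^e,Y^e)$ and $(M^c,Y^c)$ be independent draws from the exposed and control arms, and define

$$\tau(\lambda)=E\left[\exp\{\lambda^{\top}S(M^e)+\lambda^{\top}S(M^c)\}\operatorname{sgn}(Y^e-Y^c)\right].$$

Let $P_a^\lambda$ be the law in arm $a$ reweighted in proportion to $e^{\lambda^{\top}S(M)}$. Let $G_a^\lambda$ be the distribution function of $Y$ under $P_a^\lambda$.

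**Lemma 2.2.** *Under (2.1)–(2.4), for every $\lambda\in\mathbb R^d$, $\tau(\lambda)$ has the same sign as*

$$\mu(\lambda)=\theta_1^{\top}(\theta_3+\Sigma\lambda)+\theta_2 .$$

*If $\theta_1\ne0$, then $\{T,\mu(\lambda)\}$ solves (2.7) for the pair $(G_0^\lambda,G_1^\lambda)$.*

The weights change the distribution of the confounder, but they change it identically in both arms. They also move the mean of $W$, and so act as an instrument for the mediators. The zero set of $\tau$ is the set of weightings at which the mean direct and indirect effects cancel on the scale $T$.

**Theorem 2.1.** *Under (2.1)–(2.4), the joint law of $(A,M,Y)$ identifies*

*(a) $\theta_3$, $\Sigma$, and the scales $S_1,\dots,S_d$ up to additive constants;*

*(b) whether $\theta_1=0$ and, if $\theta_1\ne0$, the parameters $(\theta_1,\theta_2,\omega)$ and the scale $T$ up to an additive constant;*

*(c) the laws of $Y_{am}$ and $Y_{aM_{a'}}$ for all $a,a',m$, and hence the controlled and natural effects.*

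No moment, density or support condition is placed on $V$. In the Cox model, the theorem gives the counterfactual survival curves exactly, and the log hazard ratios up to a common positive factor.

**Remark 2.1.** Heteroskedasticity cannot be dropped. Suppose $d=1$ and $S(M_1)=S(M_0)+\theta_3$ with $\theta_3\neq0$. Replacing $(\theta_1,\theta_2,V)$ by $(\theta_1+t,\ \theta_2-t\theta_3,\ V-tL_0)$ leaves the observed law unchanged but changes $F_{10}$.

**Remark 2.2.** If the control arm is the more variable one, exchange the labels of the arms. At most one labelling can satisfy the assumptions. To see this, let $H_a$ be the distribution function of $S_1(M^1)$ in arm $a$. Then $H_1(x)\ge P(W^1\le-1)H_0(x+1)$, and (2.4) prevents $H_0(x+1)/H_0(x)$ from staying bounded as $x\to-\infty$. So $H_1/H_0$ is bounded away from zero and unbounded above. This property does not depend on the scale and cannot hold for both labellings.

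## 3 Semiparametric inference

In this section $d=1$, $\theta_1\ne0$ and $\omega=0$, and (2.1)–(2.3) hold. We observe $n$ independent copies of $(A,M,Y)$. In a completely randomized trial, covariates that modify neither the scales, the coefficients nor the law of $W$ can be treated as part of the confounder and ignored.

Say that a pair of distribution functions $(G_0,G_1)$ on an open interval has *tail dominance* if, for some $\kappa>0$, the function $G_1-(1+\kappa)G_0$ is nondecreasing near both endpoints. When densities exist, this says that the exposed density is at least $1+\kappa$ times the control density in both tails. It is a property of the observed law and does not depend on the scale.

For a sufficient condition, let $Z_0$ have a positive, continuously differentiable density $f$. Suppose that $(\log f)'$ tends to $b_-\in(0,\infty]$ at $-\infty$ and to $-b_+\in[-\infty,0)$ at $+\infty$. The density ratio of $Z_0+D$ to $Z_0$ is $Ef(z-D)/f(z)$. By Fatou's lemma, its lower limits in the two tails are at least $Ee^{-b_-D}$ and $Ee^{b_+D}$. Tail dominance therefore holds if $D$ is nondegenerate with mean zero. It also holds if $D$ takes both signs and $b_-=b_+=\infty$.

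Tail dominance makes the scale equation stable. Call a random variable *non-lattice* if its support lies in no set of the form $a+b\mathbb Z$.

**Lemma 3.1.** *Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$, and let $D$ be non-lattice. Put $H(x)=EF(x-D)$ and $R=H\circ F^{-1}$, and suppose that $(F,H)$ has tail dominance. Let a continuous distribution function $\tilde F$ and a number $\gamma$ satisfy*

$$\sup_x\left|R\{\tilde F(x)\}-E\tilde F(x-D-\gamma)\right|\le\varepsilon .$$

*(a) If $\varepsilon=0$, then $\gamma=0$ and $\tilde F$ is a translate of $F$.*

*(b) Suppose that $D$ is normal and $F$ has a bounded, continuous, positive density. There are constants $C,\varepsilon_0>0$, depending only on $F$ and $D$, such that $\varepsilon\le\varepsilon_0$ implies $|\gamma|\le C\varepsilon$ and $\sup_x|\tilde F(x)-F(x+s)|\le C\varepsilon$ for some $s$.*

### 3.1 Estimation from ranks

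Given estimated distribution functions $(\hat G_0,\hat G_1)$, a *fitted scale and drift* is any pair $(\tilde T,\tilde\mu)$ that minimizes

$$\sup_y\left|\hat G_1(y)-\int\Phi\{\tilde T(y)-\tilde T(y')-\tilde\mu\}\,d\hat G_0(y')\right|\tag{3.1}$$

to within $O_p(n^{-1/2})$. No bandwidth or sieve is involved. For empirical distribution functions, it suffices to optimize the values of $\tilde T$ at the observations and interpolate. That problem depends only on the ranks.

Fitting the two empirical distributions of $M$ gives $(\hat S,\hat\theta_3)$. Fitting those of $Y$ gives $(\hat T,\hat\mu)$. Under our normalization $\theta_1=\pm1$. Let $\hat\chi_{ab}$ be the empirical characteristic function of $\hat T(Y)-b\hat S(M)$ in arm $a$, and set

$$\hat\theta_1=\operatorname*{arg\,min}_{b=\pm1}\int_{-1}^1\big||\hat\chi_{1b}(t)|-|\hat\chi_{0b}(t)|\big|\,dt,\qquad \hat\theta_2=\hat\mu-\hat\theta_1\hat\theta_3 .$$

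With $n_a$ the size of arm $a$, estimate the cross-world distribution by

$$\hat F_{10}(y)=n_0^{-1}\sum_{j:A_j=0}1\{\hat T(Y_j)+\hat\theta_2\le\hat T(y)\}.\tag{3.2}$$

The distributions $F_{00}$ and $F_{11}$ are estimated by their empirical versions.

**Theorem 3.1.** *In the setting of this section, suppose that $L_0$ and $Z_0$ have bounded, continuous, positive densities. Suppose also that the arm-specific distribution functions of $M$, and those of $Y$, have tail dominance. Then $P(\hat\theta_1=\theta_1)\to1$, and for every compact $K\subset I$,*

$$|\hat\theta_2-\theta_2|+|\hat\theta_3-\theta_3|+\sup_{y\in K}|\hat F_{10}(y)-F_{10}(y)|=O_p(n^{-1/2}).$$

Thus the distributional natural effects are estimated at the parametric rate, although both scales and the joint law of $(M_0,V)$ are unknown.

### 3.2 Estimation with a known mediator scale

Now let $S$ be known, and write $M$ for $S(M)$. Put $\sigma^2=\operatorname{var}(W)$, so that $|\theta_1|=1/\sigma$. By Lemma 2.2, $\tau$ has a unique zero $\lambda^*$, and

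$$\beta\equiv\theta_2/\theta_1=-(\theta_3+\sigma^2\lambda^*).$$

This ratio expresses the direct effect in units of the mediator. Let $\Lambda$ be a compact interval with $\lambda^*$ in its interior, and let $\hat\lambda$ minimize $|\hat\tau|$ over $\Lambda$, where

$$\hat\tau(\lambda)=\frac1{n_0n_1}\sum_{i:A_i=1}\ \sum_{j:A_j=0}e^{\lambda(M_i+M_j)}\operatorname{sgn}(Y_i-Y_j).$$

Let $\hat\theta_3$ and $\hat\sigma^2$ be the between-arm differences in the sample mean and sample variance of $M$. Set

$$\hat\beta=-(\hat\theta_3+\hat\sigma^2\hat\lambda),\qquad \hat\theta_2=\operatorname{sgn}\{\hat\tau'(\hat\lambda)\}\,\hat\beta/\hat\sigma .$$

Obtain $\hat T$ from (3.1), using the empirical distributions of $Y$ weighted by $e^{\hat\lambda M}$, and define $\hat F_{10}$ by (3.2).

Let $m_a$ and $v_a$ be the mean and variance of $M$ in arm $a$. Let $u_a(M,Y)$ be the conditional mean of $e^{\lambda^*(M^e+M^c)}\operatorname{sgn}(Y^e-Y^c)$ given the draw from arm $a$. Define

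$$\iota_a=(-1)^a\left[M-m_a+\lambda^*\{(M-m_a)^2-v_a\}\right]+\sigma^2u_a(M,Y)/\tau'(\lambda^*).$$

**Theorem 3.2.** *In the setting of this section, suppose that $S$ is known and (2.4) holds.*

*(a) The statistic $n^{1/2}(\hat\beta-\beta)$ converges in law to a centred normal distribution with variance $\sum_aE(\iota_a^2\mid A=a)/P(A=a)$.*

*(b) Suppose also that $Z_0$ has a bounded density, that its density under $P_0^{\lambda^*}$ is bounded, continuous and positive, and that $(G_0^{\lambda^*},G_1^{\lambda^*})$ has tail dominance. Then $\sup_{y\in K}|\hat F_{10}(y)-F_{10}(y)|=O_p(n^{-1/2})$ for every compact $K\subset I$.*

The drift at $\lambda^*$ is zero, so the sufficient condition for tail dominance above asks only that the reweighted density have regular tails. The unweighted outcome distributions need not cross.

## 4 Extensions

### 4.1 Non-normal effect heterogeneity

When one scale is known, the law of $W$ can be left unspecified.

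**Theorem 4.1.** *Let (2.1) and (2.2) hold with $d=1$, $\xi=0$ and $W$ non-lattice. The laws of $Y_{am}$ and $Y_{aM_{a'}}$ are identified in each of the following cases.*

*(a) The scale $S$ is known, and $S(M)$ has all exponential moments in both arms. The control distribution function of $Y$ is continuous and strictly increasing on $I$. For some $\lambda$, the pair $(G_0^\lambda,G_1^\lambda)$ has tail dominance.*

*(b) The coefficient $\theta_1$ is nonzero, and the conditions in (a) hold with the roles of $(M,S)$ and $(Y,T)$ exchanged.*

In case (a), suppose that $\theta_1\ne0$ and that the total effect $D$ takes both signs. Then some $\lambda$ gives $D$ a reweighted mean of zero, and the sufficient condition of Section 3 can be applied at that $\lambda$.

### 4.2 Censored outcomes

Theorems 2.1 and 4.1 use only the law of $(M,Y)$ in each arm. They remain valid under right censoring whenever that law can be recovered. It suffices that, given $(A,M)$, the censoring time be independent of $Y$ and exceed each point of $I$ with positive probability. Follow-up that ends at a fixed time is not covered.

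## 5 Discussion

Identification through heteroskedasticity does not require known measurement scales. Under (2.1)–(2.4), the trial itself determines the scales on which the effects are additive, and with them the natural effects on the observed outcome. The scales are recovered from one-dimensional distributions, so the joint relation (2.5) remains available for checking the model.

The results have limits. Effect heterogeneity must be independent of the confounder, and we require it to be normal when both scales are unknown. There is no exposure-mediator interaction on the latent scales. The transformations are strictly increasing, so binary and coarsened variables are excluded. For $\hat F_{10}$ we prove a rate but not a limiting distribution, and we have not studied finite-sample performance.

## Appendix

### Proof of Lemma 2.1

Let $B,B'$ be independent draws from $G_0$. Put $\Delta=S(B)-S(B')$ and $\tilde\Delta=\tilde S(B)-\tilde S(B')$. Computing $E[w(B)\{1-G_1(B)\}]$ from each solution gives, for every integrable $w$,

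$$E\{w(B)\Phi(\mu-\Delta)\}=E\{w(B)\Phi(\tilde\mu-\tilde\Delta)\}.\tag{A1}$$

Since $\Delta$ is symmetric, $E\Phi(\mu-\Delta)-1/2$ has the sign of $\mu$. Taking $w=1$ therefore shows that $\mu$ and $\tilde\mu$ have the same sign.

Suppose first that both are zero, and take $w=\arctan(\tilde S-S)$. Adding (A1) to its version with $B$ and $B'$ exchanged gives

$$E\left[\{w(B)-w(B')\}\{\Phi(\tilde\Delta)-\Phi(\Delta)\}\right]=0 .$$

Both factors have the sign of $\tilde\Delta-\Delta$, so $\tilde\Delta=\Delta$ almost surely.

Otherwise we may assume $\mu,\tilde\mu>0$. Indeed, (A1) and the integrability conditions are preserved when $S,\tilde S,\mu,\tilde\mu$ all change sign, and this step does not use monotonicity of the scales. Define

$$k(x;v)=e^{-\mu v}\Phi(\mu-x)+e^{\mu v}\Phi(\mu+x).$$

Then

$$\partial_xk(x;v)=2\phi(x)e^{-\mu^2/2}\sinh\{\mu(v-x)\},$$

so $k(\cdot\,;v)$ has its unique maximum at $x=v$. Take $w=e^{-2\mu\tilde S}$, and put $J=\exp[-\mu\{\tilde S(B)+\tilde S(B')\}]$. Then $w(B)=Je^{-\mu\tilde\Delta}$ and $w(B')=Je^{\mu\tilde\Delta}$. By (A1) and exchangeability,

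$$2E\{w(B)\Phi(\tilde\mu-\tilde\Delta)\}=E\{Jk(\Delta;\tilde\Delta)\}\le E\{Jk(\tilde\Delta;\tilde\Delta)\}=2E\{w(B)\Phi(\mu-\tilde\Delta)\}<\infty .$$

Hence $\tilde\mu\le\mu$. Exchanging the two solutions gives $\mu\le\tilde\mu$. The inequality above is therefore an equality, which forces $\tilde\Delta=\Delta$ almost surely.

In both cases, $\tilde S-S$ equals a constant $G_0$-almost everywhere. The map $x\mapsto\int\Phi\{x-S(y')-\mu\}\,dG_0(y')$ is strictly increasing, so (2.7) extends the equality to every $y$. $\square$

### Proof of Lemma 2.2

In arm 1 the weight factors as $e^{\lambda^{\top}L_0}e^{\lambda^{\top}W}$. So under $P_1^\lambda$, the variable $T(Y)$ is still distributed as an independent sum $Z_0+D$. In this sum $Z_0$ has its law under $P_0^\lambda$, and $W\sim N(\theta_3+\Sigma\lambda,\Sigma)$. Hence $D\sim N\{\mu(\lambda),s^2\}$, where $s^2=\theta_1^{\top}\Sigma\theta_1+\omega^2$. When $\theta_1\ne0$ we have normalized $s=1$, and the second claim follows.

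Let $\Delta_\lambda$ be the difference of two independent copies of $Z_0$ under $P_0^\lambda$. Then $\tau(\lambda)=c(\lambda)E\operatorname{sgn}(\Delta_\lambda+D)$, where $c(\lambda)>0$ is the product of the two normalizing constants. If $s>0$, symmetry of $\Delta_\lambda$ gives

$$\tau(\lambda)=c(\lambda)E\left[\Phi\left\{\frac{\Delta_\lambda+\mu(\lambda)}s\right\}-\Phi\left\{\frac{\Delta_\lambda-\mu(\lambda)}s\right\}\right].\tag{A2}$$

This has the sign of $\mu(\lambda)$.

If $s=0$, then $D=\theta_2=\mu(\lambda)$. The function $x\mapsto E\operatorname{sgn}(\Delta_\lambda+x)$ is odd and equals $P(-x<\Delta_\lambda\le x)$ for $x>0$. That probability is positive, because both copies can fall in the same short interval. The first claim follows. $\square$

### Proof of Theorem 2.1

Consider two structures that satisfy the assumptions and give the same observed law. Apply Lemma 2.1 to each mediator; its integrability conditions hold by (2.4). The structures then share $\theta_3$ and, after centring, $S$. They also share $\Sigma$, which is the between-arm difference in the covariance of $S(M)$. This proves (a), and shows that they share $\tau$ and the reweighted laws.

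Since $\Sigma$ is nonsingular, Lemma 2.2 shows that $\theta_1\ne0$ exactly when $\tau$ takes both signs. If $\theta_1=0$, then $Y_{am}$ does not depend on $m$ and has the law of $Y$ in arm $a$, so (c) holds.

Otherwise choose a zero $\lambda^*$ of $\tau$. By Lemma 2.2, both outcome scales solve (2.7) for $(G_0^{\lambda^*},G_1^{\lambda^*})$ with drift zero. By Lemma 2.1 they differ by a constant, which we may take to be zero.

The law of $\{S(M),T(Y)\}$ in each arm is now common to the two structures. Near the origin its control characteristic function does not vanish. By (2.5), the ratio of the two characteristic functions there is that of the normal vector $(W,D)$, and so determines its mean and covariance. These give

$$\theta_1=\Sigma^{-1}\operatorname{cov}(W,D),\qquad\theta_2=E(D)-\theta_1^{\top}\theta_3,\qquad\omega^2=1-\theta_1^{\top}\Sigma\theta_1,$$

which proves (b). In the control arm, $Z_0=T(Y)$ and $V=T(Y)-\theta_1^{\top}S(M)$. Part (c) now follows from (2.1) and (2.6). $\square$

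### Proof of Lemma 3.1

The function $R$ extends to an increasing homeomorphism of $[0,1]$. By tail dominance, there is $u_0\in(0,1/2)$ such that $R(u)-(1+\kappa)u$ is nondecreasing on $[0,u_0]$ and on $[1-u_0,1]$. In particular, $R(u)>u$ near $0$ and $R(u)<u$ near $1$, so $D$ takes both signs.

The hypotheses are preserved by the reflection that replaces $F(x)$, $\tilde F(x)$, $D$ and $\gamma$ by $1-F(-x)$, $1-\tilde F(-x)$, $-D$ and $-\gamma$. We may therefore assume $\gamma\ge0$.

*A touching barrier.* Let $\varepsilon/\kappa<\eta\le u_0/8$. The function $s\mapsto\sup_x\{\tilde F(x)-F(x+s)\}$ is continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Choose $s$ at which it equals $\eta$. The supremum is attained at some $x_0$, because the difference vanishes at $\pm\infty$. Thus

$$g(x)=F(x+s)+\eta-\tilde F(x)\ge0,\qquad g(x_0)=0 .$$

Put $z=x_0+s$. The hypothesis at $x_0$ gives

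$$\left[R\{F(z)+\eta\}-R\{F(z)\}\right]+\{H(z)-H(z-\gamma)\}+Eg(x_0-D-\gamma)\le\eta+\varepsilon.\tag{A3}$$

All three terms are nonnegative, so the first is less than $(1+\kappa)\eta$. The interval $[F(z),F(z)+\eta]$ is therefore contained in neither $[0,u_0]$ nor $[1-u_0,1]$. It follows that $F(z)$ and $\tilde F(x_0)$ both lie in $[u_0/2,1-u_0/2]$. In particular, $z$ lies in a fixed compact interval $J$.

*Part (a).* Let $\eta\downarrow0$. Since $H$ is continuous and strictly increasing, the second term of (A3) forces $\gamma=0$. Both $z$ and $x_0$ stay bounded. Along a subsequence we obtain a shift $s$ for which $g=F(\cdot+s)-\tilde F$ is nonnegative and has a zero.

At any zero $x$ of $g$,

$$Eg(x-D)=R\{F(x+s)\}-R\{\tilde F(x)\}=0 .$$

So the closed zero set of $g$ is invariant under subtraction of points in the support of $D$. A closed additive semigroup of $\mathbb R$ with elements of both signs is a group. Since $D$ is non-lattice, the closed semigroup generated by its support is $\mathbb R$. Hence $g\equiv0$.

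*Part (b).* Assume $\varepsilon>0$ and take $\eta=2\varepsilon/\kappa$. Below, $C$ may change from line to line, and $\varepsilon$ is small. Since $H$ has a continuous positive density and $z\in J$, (A3) gives $\min(\gamma,1)\le C\varepsilon$, and so $\gamma\le C\varepsilon$.

The function $x\mapsto E\tilde F(x-D)$ has a Lipschitz constant depending only on $D$. The hypothesis therefore also holds with $\gamma=0$, once $\varepsilon$ is replaced by $C\varepsilon$. We may now use the barrier and its reflection together. With $\eta\le C\varepsilon$, they give nonnegative functions

$$g=F(\cdot+s)+\eta-\tilde F,\qquad g_1=\tilde F-F(\cdot+s_1)+\eta,$$

and points $x_0,x_1$ such that

$$Eg(x_0-D)\le C\varepsilon,\qquad Eg_1(x_1-D)\le C\varepsilon .\tag{A4}$$

Moreover, $z=x_0+s\in J$ and $\tilde F(x_1)\in[u_0/2,1-u_0/2]$.

We next bound $|x_1-x_0|$. Fix $\ell$ so that $F(z-\ell)\le u_0/8$ and $F(z+\ell)\ge1-u_0/8$ for all $z\in J$. Since $g\ge0$, we have $\tilde F(x_0-\ell)\le u_0/4$. The normal density is bounded below on compact sets, so (A4) gives a point of $[x_0+\ell,x_0+\ell+1]$ where $g\le C\varepsilon$. At that point $\tilde F\ge1-u_0/4$. Monotonicity of $\tilde F$ now gives $|x_1-x_0|\le\ell+1$.

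Both inequalities in (A4) therefore control integrals over $[x_0,x_0+1]$, and

$$\int_0^1\{F(z+t)-F(z+t-s+s_1)\}\,dt\le\int_{x_0}^{x_0+1}(g+g_1)\le C\varepsilon .$$

The density of $F$ is continuous and positive, so $s-s_1\le C\varepsilon$. It is also bounded, so

$$F(\cdot+s)-C\varepsilon\le F(\cdot+s_1)-\eta\le\tilde F\le F(\cdot+s)+\eta .\qquad\square$$

### Proof of Theorem 3.1

Consider the outcome; the mediator is treated in the same way. Let $\mu=E(D)$ and

$$e_n=\|\hat G_0-G_0\|_\infty+\|\hat G_1-G_1\|_\infty=O_p(n^{-1/2}).$$

The integrand in (3.1) is monotone in $y'$ and takes values in $[0,1]$. Hence (3.1) differs from its population version by at most $e_n$, uniformly in $(\tilde T,\tilde\mu)$. The population version vanishes at $(T,\mu)$, so its value at $(\hat T,\hat\mu)$ is $O_p(n^{-1/2})$.

Apply Lemma 3.1(b) with $F=G_0\circ T^{-1}$, $\tilde F=G_0\circ\hat T^{-1}$, $D\sim N(\mu,1)$ and $\gamma=\hat\mu-\mu$. It gives $\hat\mu-\mu=O_p(n^{-1/2})$ and, for some random $s$,

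$$\sup_y\left|F\{T(y)\}-F\{\hat T(y)+s\}\right|=O_p(n^{-1/2}).$$

Since $F$ has a continuous positive density,

$$\hat T+s-T=O_p(n^{-1/2})\quad\text{uniformly on compact subsets of }I.\tag{A5}$$

The same conclusions hold for $\hat\theta_3$ and $\hat S$.

The modulus of a characteristic function is unchanged by a shift. By (A5) and tightness, $|\hat\chi_{ab}|$ converges in probability, uniformly on $[-1,1]$, to the modulus of the characteristic function of $T(Y)-bS(M)$ in arm $a$.

For $b=\theta_1$, the variable $D-bW$ is constant, so the two limits agree. For $b=-\theta_1$, it is normal with variance $4$. The limit in arm 1 is then $e^{-2t^2}$ times the limit in arm 0, and the latter is positive near $t=0$. Hence $P(\hat\theta_1=\theta_1)\to1$, and $\hat\theta_2-\theta_2=O_p(n^{-1/2})$.

Finally, $\hat F_{10}(y)$ is the empirical control distribution function evaluated at $y_n=\hat T^{-1}\{\hat T(y)-\hat\theta_2\}$. Apply (A5) on a compact interval whose image under $T$ contains every point within $|\theta_2|+1$ of $T(K)$. Together with monotonicity, it gives

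$$T(y_n)=T(y)-\theta_2+O_p(n^{-1/2})$$

uniformly in $y\in K$. By (2.6), $F_{10}(y)=P\{Z_0\le T(y)-\theta_2\}$. The result follows from the bounded density of $Z_0$ and the Dvoretzky–Kiefer–Wolfowitz inequality. $\square$

### Proof of Theorem 3.2

By (2.4), the kernel of $\hat\tau$ and its first two derivatives have square-integrable envelopes on $\Lambda$. Hence $\hat\tau$ and $\hat\tau'$ converge in probability to $\tau$ and $\tau'$, uniformly on $\Lambda$. Dividing (A2) by $\lambda-\lambda^*$ and passing to the limit gives

$$\tau'(\lambda^*)=2\theta_1\sigma^2c(\lambda^*)E\phi(\Delta_{\lambda^*}),$$

which is nonzero and has the sign of $\theta_1$. Since $\lambda^*$ is the only zero of $\tau$, the estimator $\hat\lambda$ is consistent, and $\hat\tau(\hat\lambda)=0$ with probability tending to one.

The projection theorem for two-sample U-statistics (van der Vaart, 1998, Theorem 12.6), applied given the arm sizes, yields

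$$\hat\tau(\lambda^*)=\sum_{a=0}^1n_a^{-1}\sum_{i:A_i=a}u_a(M_i,Y_i)+o_p(n^{-1/2}).$$

A Taylor expansion gives $\hat\lambda-\lambda^*=-\hat\tau(\lambda^*)/\tau'(\lambda^*)+o_p(n^{-1/2})$. Combining this with the usual expansions of sample means and variances,

$$\hat\beta-\beta=\sum_{a=0}^1n_a^{-1}\sum_{i:A_i=a}\iota_a(M_i,Y_i)+o_p(n^{-1/2}).$$

Each $\iota_a$ is centred in arm $a$, which proves (a). It also follows that $\hat\theta_2-\theta_2=O_p(n^{-1/2})$.

For (b), the functions $e^{\lambda^*M}1(Y\le y)$, $y\in I$, form a Vapnik–Chervonenkis class with a square-integrable envelope. So the weighted empirical distribution functions at $\lambda^*$ have uniform error $O_p(n^{-1/2})$. Replacing $\lambda^*$ by $\hat\lambda$ changes them by $O_p(1)|\hat\lambda-\lambda^*|$. The argument for (A5) therefore applies to $(G_0^{\lambda^*},G_1^{\lambda^*})$. The last paragraph of the preceding proof completes the argument. $\square$

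### Proof of Theorem 4.1

*Case (a).* The ratio of the two moment generating functions of $S(M)$ identifies the law of $W$, and shows that $W$ has all exponential moments. As in Lemma 2.2, reweighting preserves the independent sum in (2.5). It also preserves the support of $D=\theta_1W+\theta_2$.

Tail dominance gives $G_1^\lambda>G_0^\lambda$ near the left endpoint of $I$, and the reverse inequality near the right endpoint. So $D$ takes both signs in every structure consistent with the data. In particular $\theta_1\ne0$, and we normalize $T$ so that $|\theta_1|=1$.

We first identify the sign of $\theta_1$. For any $\lambda$, let $h_\lambda(x)=E\operatorname{sgn}(\Delta_\lambda+x)$, with $\Delta_\lambda$ as in the proof of Lemma 2.2. This function is odd, and equals $P(|\Delta_\lambda|<x)$ for $x>0$.

Fix $b>0$ with $P(D\ge b)>0$. Partition $\mathbb R$ into half-open intervals of length $b$, and let $p_k$ be their probabilities for $Z_0$ under $P_0^\lambda$. For $x>0$, the Cauchy–Schwarz inequality gives

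$$h_\lambda(x)\le\sum_{|k-l|\le\lceil x/b\rceil}p_kp_l\le(2x/b+3)\sum_kp_k^2\le(2x/b+3)h_\lambda(b).$$

This is a crude form of an inequality of Alon and Yuster (1995). For $\lambda=\theta_1t$ with $t>0$, the statistic $\tau(\lambda)$ is a positive multiple of

$$E\{e^{tD}h_\lambda(D)\}\ge h_\lambda(b)\left\{e^{tb}P(D\ge b)-E(2|D|/b+3)\right\},$$

where the expectations use the unweighted law of $D$. The right side is positive for large $t$. The same argument applied to $-D$ shows that $\tau(-\theta_1t)<0$ for large $t$. Thus $\theta_1=\lim_{\lambda\to\infty}\operatorname{sgn}\tau(\lambda)$ is identified.

Two structures with the same observed law can now differ only in $(T,\theta_2)$ and $(\tilde T,\tilde\theta_2)$, and in the resulting laws of $V$. Fix a $\lambda$ with tail dominance. Apply Lemma 3.1(a) with

$$F=G_0^\lambda\circ T^{-1},\qquad\tilde F=G_0^\lambda\circ\tilde T^{-1},\qquad\gamma=\tilde\theta_2-\theta_2,$$

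and with $D$ following its reweighted law. It gives $\tilde\theta_2=\theta_2$ and shows that $\tilde T-T$ is constant. The counterfactual laws then agree by (2.1) and (2.6).

*Case (b).* Normalize $S$ so that $|\theta_1|=1$. Then $D$ is non-lattice and $W=\theta_1D-\theta_1\theta_2$. So (2.5) has the same form with the mediator and the outcome exchanged. The identification of the scale and coefficients in case (a) used only (2.5). It therefore identifies $\theta_1$, $\theta_1\theta_2$, the law of $D$, and $S$ up to an additive constant. The conclusion again follows from (2.1) and (2.6). $\square$
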